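# A Short Proof of Correctness for Dimensionality-reduced Secure Outlier Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dimensionality-reduced secure outlier detection (DrSOD), due to Liu, Jiao, Jin, Xiang and Gu, finds the outliers to a union of subspaces from randomly projected data. We give a short proof of its correctness theorem, with the original margin and for every random matrix with the Johnson-Lindenstrauss (JL) Property. The proof uses only the inner products of at most 2M fixed vectors, where M is the number of data points, and the monotonicity of soft thresholding. The printed theorem needs three corrections: a misprinted index range, the position of the factor ln M, and a dependence of the constants on the regularization parameters when their product is small. Counterexamples show that the statement is false if any one of these is left uncorrected.**

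Keywords—random projection; outlier detection; self-representation; elastic net; union of subspaces

## I. INTRODUCTION

Face images and motion trajectories are often modeled as points on a union of low-dimensional subspaces, mixed with outliers that belong to none of them. You, Robinson and Vidal [1] perform outlier detection (OD) in this model by representing each point in terms of the others and running a random walk on the resulting graph. To reduce the cost and hide the raw data, Liu et al. [2] first apply a random projection, and call the resulting algorithm DrSOD. Their main theorem says that detection remains correct with high probability if the raw data satisfy the usual separation condition with an extra margin $\tau$.

Earlier analyses of compressed regression fall into several groups. Wang, Wang and Singh [3] perturb the dual solution of sparse subspace clustering. They use a subspace embedding, so the compressed dimension grows with the subspace dimensions. Pilanci and Wainwright [4] combine the optimality conditions of an original and a sketched program into one basic inequality. Yang et al. [5] bound the coefficient error of a sketched elastic net with an enlarged penalty, using the inner products between the columns and the original residual. Mai et al. [6] approximate the optimal lasso value with a sketch size logarithmic in the number of columns.

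The only proof of the DrSOD theorem that we know is the one in [2]. It expands a nonsmooth objective to second order, and it needs to control both the spectral norm of the projection and its action on a vector that depends on the projection.

This paper gives a proof without those steps. It combines the basic inequality of [4], the fixed residual of [5], and the Hölder estimate from the slow-rate analysis of the lasso [7]. A one-line bound on the $\ell_1$ norms of both solutions then yields the margin $\tau$ of [2].

The theorem cannot be proved exactly as printed, because in that form it is false. Section III states the corrections and gives the proof. Section IV contains the counterexamples, on which the proof does not depend.

## II. PRELIMINARIES

### A. Random projection

Throughout, $\|\cdot\|$ is the Euclidean norm.

**Definition 1** [2] *A random matrix $\Phi\in\mathbb R^{n\times N}$ has the JL Property with constant $c>0$ if, for every $0<\theta<1/2$ and every fixed $z\ne0$, the inequality $\big|\|\Phi z\|^2-\|z\|^2\big|<\theta\|z\|^2$ fails with probability at most $e^{-c\theta^2n}$.*

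As in [2], constants that depend only on $c$ are called universal. The following consequence is standard.

**Lemma 1** *Let $V$ be a fixed set of at most $s$ vectors, and let $0<\theta<1/2$. With probability at least $1-s^2e^{-c\theta^2n}$,*

$$|\langle\Phi u,\Phi v\rangle-\langle u,v\rangle|\le\theta\|u\|\|v\|\qquad\text{for all }u,v\in V. \tag{1}$$

PROOF OF LEMMA 1 We may assume that the vectors have unit norm. Apply Definition 1 to the nonzero vectors $u\pm v$, of which there are at most $s^2$ up to sign. Then use $4\langle u,v\rangle=\|u+v\|^2-\|u-v\|^2$ before and after projection. ∎

### B. Self-representation-based OD

The data are unit vectors $x_1,\dots,x_M\in\mathbb R^N$, with $M\ge2$. Each inlier $x_j$ lies in a subspace $\mathcal S_{\ell_j}$ among $\mathcal S_1,\dots,\mathcal S_m$, and the outliers lie in none of them. For $0<\lambda<1$ and $\gamma>0$, put

$$g(z)=\lambda\|z\|_1+\tfrac{1-\lambda}{2}\|z\|^2,\qquad F(z;x,A)=g(z)+\tfrac\gamma2\|x-Az\|^2 .$$

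(The value $\lambda=0$ is excluded by hypothesis (3) below.) The function $F$ is strongly convex in $z$. Let $a_k$ denote the columns of $A$. The condition $0\in\partial F$ says that $r$ is the minimizer if and only if its *residual* $\delta=\gamma(x-Ar)$ satisfies

$$(1-\lambda)r_k=\mathcal T_\lambda(\langle a_k,\delta\rangle)\quad\text{for all }k, \tag{2}$$

where $\mathcal T_\lambda(t)=\operatorname{sign}(t)\max\{|t|-\lambda,0\}$; see [8, Theorem 2.1]. We call $\langle a_k,\delta\rangle$ the *correlation* with $a_k$.

**Definition 2** [8] *For an inlier $x_j$, the oracle point $\delta_j$ is the residual of the minimizer of $F(\cdot\,;x_j,A)$, where the columns of $A$ are the other data points in $\mathcal S_{\ell_j}$.*

Given a representation of each point by all the others, the *representation graph* has an edge $j\to k$ when point $k$ has a nonzero coefficient in the representation of point $j$. The weight of the edge is the absolute value of that coefficient. The graph is *subspace preserving* if every edge leaving an inlier $x_j$ ends in $\mathcal S_{\ell_j}$.

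**Assumption 1** [1], [2] *The vertices in each inlier subspace are strongly connected, and every nonempty set of outliers has an edge leaving it.*

As in those papers, every vertex is understood to have an outgoing edge, so that the random walk on the graph is defined.

A vertex is *recurrent* if it can be reached back from every vertex that it reaches. We use the following textbook fact, also recorded in [1, Lemma 4.2]: for a finite Markov chain with uniform initial distribution, the time averages of the distributions converge, and the limit is positive exactly at the recurrent vertices.

## III. CORRECTNESS OF DIMENSIONALITY-REDUCED SECURE OUTLIER DETECTION

Let $X_{-j}$ be the data matrix without its $j$th column.

**Algorithm 1** DrSOD [2]

1. Draw $\Phi$ and project the data.
2. For each $j$, minimize $F(\cdot\,;\Phi x_j,\Phi X_{-j})$. Let $\widetilde G$ be the resulting representation graph.
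3. Run the weighted random walk on $\widetilde G$ from the uniform distribution, and let $\bar\pi$ be the average of its distributions at times $1,\dots,T$. Report the points with $\bar\pi_j<\zeta$.

Correctness has the meaning given in [1, Theorem 4.2]: $\lim_{T\to\infty}\bar\pi$ vanishes exactly at the outliers. Every sufficiently small $\zeta>0$ then gives the right output for all large $T$.

**Theorem 1** *Let $\Phi$ have the JL Property with constant $c$, and let $0<\varepsilon<1/4$. Suppose that*

$$|\langle x_k,\delta_j\rangle|<\lambda-\tau\quad\text{for every inlier }x_j\text{ and every }x_k\notin\mathcal S_{\ell_j}, \tag{3}$$

*where*

$$\tau=\max_j\Big\{\varepsilon(1+\|\delta_j\|^2)+\sqrt{6\varepsilon}\,(1+\varepsilon)\gamma\|\delta_j\|\Big\}.$$

*Put $\kappa=\min\{1,3\lambda\gamma\}$, $c_1=8/(c\kappa^2)$ and $c_2=c\kappa^2/2$, and let $n>c_1\varepsilon^{-2}\ln M$. Then, with probability at least $1-\exp(-c_2\varepsilon^2n)$, the graph $\widetilde G$ is subspace preserving and, if it satisfies Assumption 1, DrSOD correctly identifies all outliers.*

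The margin, the range of $\varepsilon$, the class of matrices and the form of the probability are those of [2, Theorem 1]. Nothing depends on $N$ or on the subspace dimensions. The three corrections are as follows.

- **(a)** The printed condition has $x_k\in\mathcal S_{\ell_j}$, which constrains no outlier. The criterion on which it is based [8, Lemma 3.1] has $x_k\notin\mathcal S_{\ell_j}$.
- **(b)** The printed requirement is $n>\max(c_1\varepsilon^{-2},\ln M)$. The union bound in [2] already needs the product $\varepsilon^{-2}\ln M$.
- **(c)** The printed constants are universal. Ours are universal whenever $\lambda\gamma\ge1/3$, which covers the experiments of [2], where $\lambda\gamma>9$. No universal constants work as $\lambda\gamma\to0$.

### A. Proof of Theorem 1

The main step is deterministic.

**Lemma 2** *Let $x$ and the columns $a_k$ of $A$ be unit vectors. Let $r$ and $\tilde r$ minimize $F(\cdot\,;x,A)$ and $F(\cdot\,;\Phi x,\Phi A)$, with residuals $\delta$ and $\tilde\delta$. If (1) holds with $\theta\le1$ for $V=\{\delta,a_1,a_2,\dots\}$, then for every $k$,*

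$$|\langle\Phi a_k,\tilde\delta\rangle-\langle a_k,\delta\rangle|\le\Big(\theta+\sqrt{2\theta(1+\theta)\gamma/\lambda}\Big)\|\delta\|. \tag{4}$$

PROOF OF LEMMA 2 By (2), $\langle\delta,Ar\rangle=\lambda\|r\|_1+(1-\lambda)\|r\|^2\ge g(r)$. Since $\tilde r$ is optimal, both $\lambda\|r\|_1$ and $\lambda\|\tilde r\|_1$ are at most

$$F(r;\Phi x,\Phi A)=g(r)+\frac{\|\Phi\delta\|^2}{2\gamma}\le\langle\delta,Ar\rangle+\frac{\|\delta\|^2}{\gamma}=\langle\delta,x\rangle\le\|\delta\|. \tag{5}$$

Put $h=\tilde r-r$ and $w=\tilde\delta-\Phi\delta=-\gamma\Phi Ah$. Since $\mathcal T_\lambda$ is nondecreasing, (2) gives $h_k(\langle\Phi a_k,\tilde\delta\rangle-\langle a_k,\delta\rangle)\ge0$. Summing over $k$ and substituting $\tilde\delta=\Phi\delta+w$, we get

$$\frac{\|w\|^2}{\gamma}\le\sum_kh_k\big(\langle\Phi a_k,\Phi\delta\rangle-\langle a_k,\delta\rangle\big)\le\theta\|\delta\|\|h\|_1\le\frac{2\theta}{\lambda}\|\delta\|^2, \tag{6}$$

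by (1) and (5). The left side of (4) is at most $\theta\|\delta\|+\|\Phi a_k\|\|w\|$, and $\|\Phi a_k\|^2\le1+\theta$. ∎

We now prove the theorem. Take $\theta=\kappa\varepsilon$, and let $V$ consist of the data points and the oracle points. By Lemma 1, (1) fails with probability at most

$$4M^2e^{-c\theta^2n}\le M^4e^{-c\theta^2n}\le e^{-c_2\varepsilon^2n}.$$

Assume from now on that (1) holds.

Fix an inlier $x_j$, and pad the minimizer in Definition 2 with zeros. By (3), the padded vector satisfies (2) for $A=X_{-j}$. Lemma 2 therefore applies with $\delta=\delta_j$. Since $\theta\le\varepsilon$ and $2\theta\gamma/\lambda\le6\varepsilon\gamma^2$, the right side of (4) is at most $\tau$. Hence $|\langle\Phi x_k,\tilde\delta\rangle|<\lambda$ for every $x_k\notin\mathcal S_{\ell_j}$, and (2) gives $\tilde r_k=0$. So $\widetilde G$ is subspace preserving.

Finally, suppose that Assumption 1 holds. We argue as in [1]. An edge leaving an inlier ends at an inlier of the same subspace, from which there is a path back. Thus inliers reach only inliers, and are recurrent. The set of vertices reachable from an outlier has no edge leaving it, so it contains an inlier. That inlier cannot reach the outlier, so no outlier is recurrent. The limit of $\bar\pi$ therefore vanishes exactly at the outliers. ∎

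**Remark 1** *Taking $\theta=\varepsilon$ in the same proof gives universal constants for all $\lambda$ and $\gamma$, with $\tau$ replaced by $\big(\varepsilon+\sqrt{2\varepsilon(1+\varepsilon)\gamma/\lambda}\big)\max_j\|\delta_j\|$. For $\lambda\gamma\ge1/3$, this margin is smaller than $\tau$.*

### B. Comparison with the Original Proof

Inequalities (5) and (6) replace the two-sided comparison of objective values, the sign computation, the second-order expansion and the absorption step of [2]. The projected oracle problem is not needed at all.

Two unjustified steps also disappear. First, [2] applies Definition 1 to $x-A\tilde r$, which depends on $\Phi$. Here it is applied only to vectors fixed in advance. Second, [2] uses $\|\Phi^\top\Phi\|_{2\to2}\le1+\varepsilon$, although this norm is at least $\|\Phi\|_F^2/n$, which is about $N/n$ for a Gaussian matrix. Here only the norms $\|\Phi a_k\|$ are needed in its place.

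## IV. COUNTEREXAMPLES TO THE UNCORRECTED STATEMENT

Each example omits one correction and respects the other two. Each has a single inlier subspace and produces an edge from an inlier to an outlier. Under Assumption 1, that outlier is then reachable from every vertex, so it is recurrent and DrSOD is not correct.

We use throughout that the residual for a target $x$ has norm at most $\gamma\|x\|$, by comparison with the zero vector.

### A. The Index Range

Take $\Phi=I$ in any dimension $n\ge3$, with $\lambda=1/2$ and $\gamma=10$. The inliers are $e_1,e_2$, which span the subspace, and the outlier is $(e_1+e_2+e_3)/\sqrt3$. Then $\delta_j=10e_j$, so the condition printed with $\in$ holds for small $\varepsilon$. However, for each of the three points, no representation with fewer than two nonzero coefficients satisfies (2). The graph is therefore complete.

### B. The Factor ln M

**Proposition 1** *Let $\lambda=1/2$, $\gamma=2$ and $\varepsilon=n^{-2/5}$, and let $\Phi$ have independent $\mathcal N(0,1/n)$ entries. For large $n$ there are datasets satisfying (3), with $\ln M\sim n^{4/5}$, such that with probability tending to one Assumption 1 holds and DrSOD is not correct.*

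For any fixed $c_1,c_2>0$, we eventually have $n>\max(c_1\varepsilon^{-2},\ln M)$, while $\exp(-c_2\varepsilon^2n)\to0$. So the printed requirement on $n$ is insufficient.

PROOF OF PROPOSITION 1 Let $K=\lceil\exp(n^{4/5})\rceil$ and $\rho=5/8-n^{-3/20}$, and let $u,e_1,\dots,e_K$ be orthonormal. Take two inliers equal to $u$, spanning the subspace, and the outliers $o_k=\rho u+\sqrt{1-\rho^2}\,e_k$. Both oracle points equal $\frac45u$. Condition (3) holds because $\frac45\rho=\lambda-\frac45n^{-3/20}$ and $\tau=O(n^{-1/5})$.

By (2), the unprojected representation of $o_k$ puts weight $t=(4\rho-1)/9$ on each inlier and zero elsewhere. Its correlation with $u$ is $(1+t)/2$, which tends to $7/12>\lambda$. For an inlier, the correlation with the other inlier is $4/5>\lambda$. Apply Lemmas 1 and 2 to all data points and their residuals, with $\theta=n^{-1/20}$. With probability tending to one, every correlation changes by $o(1)$. Every vertex then has an edge to each inlier other than itself, so Assumption 1 holds.

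Put $q=\|\Phi u\|^2$. Given $\Phi u$, the variables $\langle\Phi e_k,\Phi u\rangle$ are independent $\mathcal N(0,q/n)$. With probability tending to one, $|q-1|\le n^{-2/5}$ and their maximum is at least $\sqrt{q\ln K/n}$. If an inlier used no outlier, (2) would give its residual as $\tilde\delta=4\Phi u/(4q+1)$. Then

$$\max_k\langle\Phi o_k,\tilde\delta\rangle\ge\tfrac12-O(n^{-3/20})+\Omega(n^{-1/10})>\lambda,$$

which contradicts (2). ∎

### C. Small Values of λγ

**Proposition 2** *There is a sequence of instances satisfying (3), with a fixed JL constant, $\lambda\gamma\to0$ and $\varepsilon^2n/\ln M\to\infty$, in which Assumption 1 always holds and DrSOD fails with probability at least $1/2$.*

PROOF OF PROPOSITION 2 Let $\eta\to0$ through reciprocals of integers, and set

$$\gamma=\eta^2,\quad\rho=\eta^5,\quad\rho'=\sqrt{1-\rho^2},\quad\lambda=\tfrac35\gamma\rho,\quad\varepsilon=\eta^8,\quad L=\eta^{-18}.$$

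Take $n=N=L+3$ and an orthonormal basis $b,u,v,e_1,\dots,e_L$. The inliers, which span $v^\perp$, and the single outlier $o$ are

$$x=\tfrac45b+\tfrac35u,\qquad\rho b\pm\rho'e_i\quad(1\le i\le L),\qquad o=\tfrac12(b-u)+\tfrac1{\sqrt2}v.$$

Thus $\varepsilon^2n\ge\eta^{-2}$ and $\ln M=O(\ln(1/\eta))$.

*The matrix.* Let $\Phi z=z+\xi\langle\sigma,z\rangle b$. Here $\sigma=\sum_i\sigma_ie_i$ has independent uniform signs, and $\xi$ is independent of $\sigma$ and uniform on $\{0,\eta^9\}$. For a unit vector $z$ and $\theta<1/2$, the inequality in Definition 1 can fail only if $\xi|\langle\sigma,z\rangle|\ge\theta/3$. By Hoeffding's inequality, this has probability at most $\frac12\cdot2e^{-\theta^2L/18}\le e^{-\theta^2n/36}$.

The matrix fixes $x$ and $o$. After changing the signs of the $e_i$ and relabeling, the other projected points are $a_i^\pm=(\rho\pm\rho'\xi)b\pm\rho'e_i$. The case $\xi=0$ gives the raw data.

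*Representation of $a_i^\pm$.* First allow only the columns $a_i^\mp$ and $x$, with coefficients $p$ and $q$. Both are $O(\gamma)$ by (2). The two correlations are $(-1+o(1))\gamma$ and $(\frac45+o(1))\gamma\rho-\gamma q$. So (2) gives $p\ne0$ and $q=(\frac15+o(1))\gamma\rho$.

The residual then has $b$-coordinate $(1+o(1))\gamma\rho$ and $u$-coordinate $o(\gamma\rho)$. Its correlation is $O(\gamma\rho^2)$ with the other pairs and $(\frac12+o(1))\gamma\rho$ with the outlier. These are below $\lambda$, so this is also the full solution. In particular, $a_i^\pm$ has edges to $a_i^\mp$ and $x$.

*Condition (3).* For $\xi=0$, (2) shows that the oracle solution for $x$ puts on every $a_i^\pm$ the weight

$$t=\frac{\gamma\rho}{5(2L\gamma\rho^2+1-\lambda)}=O(\eta^{13}).$$

Its residual is $\frac35\gamma(b+u)+(1-\lambda)(t/\rho)b$, whose correlation with the outlier is $O(\eta^8)$. For the other inliers that correlation is $(\frac12+o(1))\eta^7$. Since $\lambda=\frac35\eta^7$ and $\tau=O(\eta^8)$, (3) holds.

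*Assumption 1.* By uniqueness and symmetry, the coefficients of $a_i^+$ and $a_i^-$ in the representation of $x$ do not depend on $i$. If they all vanished, the residual would be $\gamma x+O(\gamma^2)\,o$. Its correlation with $a_i^+$ would be $(\frac45+o(1))\gamma\rho>\lambda$, contradicting (2). So $x$ has an edge into every pair, and the inliers are strongly connected. The outlier has an outgoing edge because $\gamma\langle x,o\rangle=\gamma/10>\lambda$.

*Failure.* Let $\xi=\eta^9$, and suppose that the representation $\tilde r$ of $x$ does not use the outlier. Comparison with the zero vector gives $\lambda\|\tilde r\|_1\le\gamma/2$, so by symmetry every coefficient is $O(\eta^{13})$. The residual satisfies $\langle u,\tilde\delta\rangle=\frac35\gamma$, $\langle v,\tilde\delta\rangle=0$ and $|\langle o,\tilde\delta\rangle|\le\lambda$. Hence $\langle b,\tilde\delta\rangle\ge\frac35\gamma-2\lambda$, and

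$$\langle a_i^+,\tilde\delta\rangle\ge(\rho+\rho'\eta^9)\big(\tfrac35\gamma-2\lambda\big)-O(\eta^{15})=\lambda+\tfrac35\eta^{11}-O(\eta^{12}).$$

By (2), the coefficient of $a_i^+$ is $\Omega(\eta^{11})$, a contradiction. So $x$ has an edge to the outlier whenever $\xi=\eta^9$. ∎

**Remark 2** *To obtain $N\gg n$ in this example, take the direct sum of $\Phi$ with an independent normalized Gaussian block that has $L$ rows and acts on coordinates unused by the data. If $\beta=e^{-c'\theta^2L}$ bounds the failure probability of each block, that of the sum is at most $\min\{(1+\beta)/2,\,2\beta\}\le\beta^{1/4}$. The JL constant thus remains fixed.*

## V. CONCLUSION

The correctness of DrSOD follows from one union bound over fixed vectors, the two inequalities (5) and (6), and a reachability argument. The proof keeps the margin of [2] and requires no bound on the subspace dimensions. The statement proved differs from the printed one only at three points where the printed one is false.
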